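\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\ave}{\mathbf E}
\newcommand{\lea}{\preccurlyeq}
\newcommand{\gea}{\succcurlyeq}
\newcommand{\eqa}{\asymp}

\title{A two-sided conservation law for Levin's mutual information and computable sources of shared randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levin's probabilistic conservation inequality of 1974, whose proof was published by Vereshchagin, says that private random bits are unlikely to increase the mutual information of two infinite binary sequences. We extend it to a two-sided law that also covers shared randomness. The holders of two arbitrary sequences observe a public sequence $\omega$ with a computable distribution. Then they receive two correlated sequences whose joint distribution is computable from $\omega$. Finally, each draws a private sequence whose distribution is computable from the data at hand. We prove that their mutual information relative to $\omega$ equals the initial one plus the Shannon information density $i$ of the correlated pair. The error is an expectation bounded test, a constant and, in the lower bound only, a term logarithmic in $i$. In particular, a random oracle with a computable distribution is unlikely to create or to destroy mutual information. The coefficient of the test is optimal and the logarithmic term cannot be removed. The law fails if we assume only that the public and the correlated sequences have a computable joint distribution.
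\end{abstract}

\section{Mutual information and private randomness}

\begin{definition}[\cite{L74}]\label{def-i}
The mutual information of strings $x,y\in\Xi$ is $I(x:y)=K(x)+K(y)-K(x,y)$. The mutual information of sequences $\alpha,\beta\in\Omega$ is
$$
I(\alpha:\beta)=\log\sum_{x,y\in\Xi}m^\alpha(x)\,m^\beta(y)\,2^{I(x:y)}.
$$
\end{definition}

Our notation is as follows (see \cite{suv,dh} for the background).
\begin{itemize}
\item $\Xi$ and $\Omega$ are the sets of finite and of infinite binary sequences. The first $n$ bits of $\alpha$ form the string $\alpha_{1:n}$, and $\Omega_z$ consists of all sequences that begin with $z$. The sign $\oplus$ means bitwise addition modulo 2.
\item $\pair{\cdot,\dots,\cdot}$ is a computable encoding of tuples, both of finite objects and of sequences. Inside $K$ and $m$ we omit the brackets.
\item $K$ is prefix complexity and $K^\alpha$ is prefix complexity with oracle $\alpha$. We put $m=2^{-K}$, $m^\alpha=2^{-K^\alpha}$ and $m^{\alpha,\gamma}=m^{\pair{\alpha,\gamma}}$. The halting problem is denoted by $0'$.
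\item Logarithms are binary, and $\log^+a=\log\max\{a,1\}$.
\item All measures are probability measures, and $P(z)$ means $P(\Omega_z)$. A machine \emph{computes} $P$ if it finds $P(z)$ from $z$ with any requested precision. It computes a family $P_\rho$ if it does so with oracle $\rho$ for every $\rho\in\Omega$.
\end{itemize}

\begin{definition}
An \emph{expectation bounded test} for a measure is a Borel function $t$ with values in $(-\infty,+\infty]$ such that $\ave\,2^{t}\le1$. Below we call it just a \emph{test}.
\end{definition}

A test exceeds $n$ with probability at most $2^{-n}$, so it is finite almost surely. The following conservation inequality was stated by Levin~\cite{L74}. Its precise form and its proof are due to Vereshchagin.

\begin{theorem}[{\cite[Theorem 6]{V}}]\label{private}
Let a machine $T$ compute a family of measures $P_\rho$ on $\Omega$. There is a constant $c_T$ such that for all $\alpha,\beta\in\Omega$ some $P_\alpha$-test $t$ satisfies
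$$
I(\pair{\alpha,\xi}:\beta)\le I(\alpha:\beta)+t(\xi)+c_T\qquad\text{for all }\xi\in\Omega.
$$
\end{theorem}

The reason is that $2^{I(\pair{\alpha,\xi}:\beta)}$ is linear in $m^{\alpha,\xi}$, and the average of $m^{\alpha,\xi}(x)$ over $\xi$ is $O(m^\alpha(x))$. This argument works relative to any oracle with the same constant. It does not need the convention of~\cite{V} that measures take rational values.

Epstein~\cite{E} carried Theorem~\ref{private} over to the information between probability measures on general spaces. Levin~\cite{L84,L12} proved conservation inequalities for larger notions of mutual information. These information inequalities concern separate processing of the two objects. We are interested in randomness that reaches both of them.

If the same uniformly distributed sequence is attached to both $\alpha$ and $\beta$, their mutual information becomes infinite. The natural question is whether they get anything in common \emph{besides} that sequence. To ask it, we relativize Definition~\ref{def-i}.

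\begin{definition}\label{def-cond}
For $\gamma\in\Omega$ let $I^\gamma(x:y)=K^\gamma(x)+K^\gamma(y)-K^\gamma(x,y)$ and
$$
I(\alpha:\beta\mid\gamma)=\log\sum_{x,y\in\Xi}m^{\alpha,\gamma}(x)\,m^{\beta,\gamma}(y)\,2^{I^\gamma(x:y)}.
$$
\end{definition}

For the all-zero sequence $\gamma=0^\infty$ this is $I(\alpha:\beta)+O(1)$.

\section{The conservation law: the statement}

\begin{definition}\label{def-source}
A \emph{computable source} is a machine $T$ that computes a measure $P$ on $\Omega$, a family of measures $Q_\omega$ on $\Omega\times\Omega$, and two families of measures $R_\rho,R'_\rho$ on $\Omega$. For given $\alpha,\beta\in\Omega$ it defines a random experiment with three steps.
\begin{enumerate}
\item A \emph{public} sequence $\omega$ is drawn from $P$.
\item A \emph{correlated} pair $(\xi,\eta)$ is drawn from $Q_\omega$.
\item \emph{Private} sequences $\xi'$ and $\eta'$ are drawn independently from $R_{\pair{\alpha,\xi,\omega}}$ and from $R'_{\pair{\beta,\eta,\omega}}$.
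\end{enumerate}
The results are $\hat\alpha=\pair{\alpha,\xi,\xi'}$ and $\hat\beta=\pair{\beta,\eta,\eta'}$.
\end{definition}

\begin{definition}
Let $Q$ be a measure on $\Omega\times\Omega$ with marginals $Q_1,Q_2$. For strings $u,v$ of equal length let $Q(u,v)=Q(\Omega_u\times\Omega_v)$. The \emph{information density} of $Q$ is
$$
i(\xi,\eta)=\lim_{n\to\infty}\log f(\xi_{1:n},\eta_{1:n}),
\qquad\text{where}\quad f(u,v)=\frac{Q(u,v)}{Q_1(u)Q_2(v)}.
$$
\end{definition}

The values $1/f(\xi_{1:n},\eta_{1:n})$ form a nonnegative supermartingale under $Q$. Hence the limit exists almost surely and lies in $(-\infty,+\infty]$. Its average is the Shannon mutual information of $\xi$ and $\eta$. For a product measure $i=0$.

Here is our main result.

\begin{theorem}\label{main}
For every computable source $T$ there is a constant $c_T$ with the following property. For all $\alpha,\beta\in\Omega$ there is a test $t$ for the experiment of Definition~\ref{def-source} such that almost surely
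\begin{align*}
I(\hat\alpha:\hat\beta\mid\omega)&\le I(\alpha:\beta)+i+t+c_T,\\
I(\hat\alpha:\hat\beta\mid\omega)&\ge I(\alpha:\beta)+i-13\log^+i-t-c_T.
\end{align*}
Here $i$ is the information density of $Q_\omega$ at $(\xi,\eta)$. If $i=\infty$, then $i-13\log^+i$ means $\infty$.
\end{theorem}

Theorem~\ref{private} is the upper bound in the case where $P$, $Q_\omega$ and $R'_\rho$ are concentrated on all-zero sequences (put $t=\infty$ on the exceptional null set). If there is public and private randomness but no correlated pair, then $i=0$ and the two bounds match. For finite $I(\alpha:\beta)$ they say that
$$
\ave\,2^{|I(\hat\alpha:\hat\beta\mid\omega)-I(\alpha:\beta)|}\le 2^{c_T}.
$$
For every computable source, almost surely $I(\hat\alpha:\hat\beta\mid\omega)$ is finite if and only if both $I(\alpha:\beta)$ and $i$ are finite.

\begin{remark}\small
For fixed finite strings the public step is easy, because a random oracle is unlikely to change much any of the three complexities in $I(x:y)$. Finer properties of strings under random oracles were studied by Muchnik and Romashchenko~\cite{MR}. For sequences this argument is not enough. The sum in Definition~\ref{def-cond} runs over all strings, and a random oracle greatly changes the complexity of some of them. The averaging argument behind Theorem~\ref{private} does not apply either, since all five a priori probabilities in each term now depend on $\omega$. One might try to use Theorem~\ref{private} together with the inequality $I(\alpha:\beta\mid\omega)\le I(\pair{\alpha,\omega}:\beta)+O(1)$, which the chain rule suggests. However, its left side can be infinite while its right side is finite, even for random $\omega$. This follows from Theorem~\ref{limits}(c).
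\end{remark}

We treat the public step in Section~\ref{sec-public} and the correlated step in Section~\ref{sec-corr}, where the proof of Theorem~\ref{main} is completed. Section~\ref{sec-limits} explains why the error terms and the computability assumptions are needed.

\section{Conservation under public randomness}\label{sec-public}

For the public step we also describe explicitly a set of outcomes for which the information is conserved.

\begin{theorem}\label{public}
For every computable measure $P$ on $\Omega$ there is a constant $c$ such that for all $\alpha,\beta\in\Omega$ some $P$-test $t$ satisfies
$$
I(\alpha:\beta)-t(\omega)-c\le I(\alpha:\beta\mid\omega)\le I(\alpha:\beta)+t(\omega)+c
$$
whenever $t(\omega)<\infty$. Moreover, $t(\omega)<\infty$ for every $\omega$ that is Martin-L\"of random for $P$ relative to $\pair{\alpha,\beta,0'}$.
\end{theorem}

We first collect the conventions and standard tools needed in this and the later proofs.

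\begin{enumerate}
\item We write $F\lea G$ if $F\le cG$, where $c$ may depend on the machine that computes the measures, but not on the strings, numbers and sequences involved. $F\eqa G$ means that this holds in both directions.

\item A function of strings and sequences with values in $[0,\infty]$ is \emph{lower semicomputable} if it is the supremum of a computable nondecreasing sequence of approximations. Each approximation takes nonnegative rational values, depends on finitely many bits of the sequences, and vanishes for all but finitely many strings.

\item\label{coding} If $G(x,\gamma)$ is lower semicomputable and $\sum_xG(x,\gamma)$ is bounded, then $G(x,\gamma)\lea m^\gamma(x)$ (the coding theorem). In particular, $m^\alpha(x)\lea m^{\alpha,\gamma}(x)$, $m^\alpha(x)m^\gamma(y)\lea m^{\alpha,\gamma}(x,y)$ and $\sum_y m(x,y)\eqa m(x)$. Thus attaching sequences to $\alpha$ and $\beta$ decreases $I(\alpha:\beta)$ by at most a constant.

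\item\label{basic} The basic inequality says that $m(z,x)m(z,y)\lea m(z)m(z,x,y)$, see~\cite{suv}. It implies $I(u:v)\le I(\pair{u,u'}:\pair{v,v'})+O(1)$. We also use the relation $m(x,K(x))\eqa m(x)$ from~\cite{G}.

\item\label{trim} Let $P$ be computable, let $g=\sup_s g_s$ be lower semicomputable on $\Omega$, and let $b\in\N$. The \emph{trimmed} function $[g]_b$ is the supremum of $0$ and of those $g_s$ whose integral is less than $b+1$. It is lower semicomputable uniformly in $g$ and $b$. Its integral is at most $b+1$, and it equals $g$ if $\int g\,dP\le b$.

\item\label{univ} A weighted sum of trimmed functions gives a lower semicomputable $\tau\ge1/2$ with $\int\tau\,dP\le1$ that dominates, up to a constant factor, each integrable lower semicomputable function. A sequence $\omega$ is (Martin-L\"of) \emph{random} if $\tau(\omega)<\infty$. In that case we let $d=d(\omega)$ be the least positive integer with $\tau(\omega)\le2^d$, so that
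$$
2^{d-2}\le\tau(\omega)\le 2^d.
$$
Every prefix of a random sequence has positive measure, since the function $\sum_n m(\omega_{1:n})/P(\omega_{1:n})$ is lower semicomputable and integrable.

\item\label{average} By the coding theorem, $\int\tau(\omega)m^\omega(x)\,dP(\omega)\lea m(x)$. The same holds without the factor $\tau$.

\item\label{normal} Fix a lower semicomputable $G(x,\omega)$. If $n\ge1$ and $\sum_xG(x,\omega)\le2^n$, then $G(x,\omega)\lea n^22^nm^\omega(x)$ for all $x$. Indeed, let $G_n(\cdot,\omega)$ be the supremum of those approximations to $G(\cdot,\omega)$ whose sum is at most $2^n$, and apply the coding theorem to $\sum_nG_n/(n^22^n)$.
\end{enumerate}

All these facts hold uniformly relative to an additional oracle, with constants that do not depend on the oracle.

Item~\ref{normal} is known as a way to turn a random oracle into a finite string. It underlies the complexity form of the ample excess lemma of Miller and Yu~\cite{MY}, and Levin uses it in~\cite[Propositions 4 and 8]{L12}. Used directly, it loses a factor $2^d$ for each of $\alpha$ and $\beta$, which is too much for us. In the next lemma we weigh cylinders by $\tau\,dP$ instead of $dP$ and record the approximate weight in the string. This reduces the loss to $d^2$.

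\begin{lemma}\label{lift}
Let $P$ be computable, let $\omega$ be random, and let $d=d(\omega)$. For all $\alpha\in\Omega$ and $u\in\Xi$ there are a number $k$ and a string $x$ of the form $\pair{u,u'}$ such that
\begin{align}
m^{\alpha,\omega}(u)&\lea 2^k\,m^\alpha(x),\label{lift1}\\
2^k\,m(x,y)&\lea d^2\,m^\omega(x,y)\qquad\text{for all }y\in\Xi.\label{lift2}
\end{align}
\end{lemma}

\begin{proof}
Let $M(z)=\int_{\Omega_z}\tau\,dP$. This function is lower semicomputable. Take a shortest program for $u$ with oracle $\pair{\alpha,\omega}$. Let $z$ be the shortest prefix of $\omega$ that contains all bits of $\omega$ queried by this program. Then $0<M(z)\le1$. Choose $k\ge1$ with
$$
2^{-k}<M(z)\le2^{-k+1},
$$
and put $x=\pair{u,\pair{z,k}}$.

To prove~\eqref{lift1}, consider the set $H^\alpha$ of all triples $(p,s,v)$ with the following property. The universal prefix machine with oracle $\pair{\alpha,s0^\infty}$ prints $v$ on the program $p$, and $s$ is the shortest prefix of $s0^\infty$ that contains all its queried bits. This set is enumerable with oracle $\alpha$, uniformly in $\alpha$. For each $\gamma\in\Omega$, the triples with $\gamma\in\Omega_s$ correspond one-to-one to the programs that halt with oracle $\pair{\alpha,\gamma}$. By Kraft's inequality,
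$$
\sum_{(p,s,v)\in H^\alpha}2^{-|p|}M(s)
=\int\tau(\gamma)\sum_{\substack{(p,s,v)\in H^\alpha\\ \gamma\in\Omega_s}}2^{-|p|}\,dP(\gamma)\le1.
$$
For each $(p,s,v)\in H^\alpha$ and each $l\in\N$ with $2^{-l}<M(s)$, add the weight $2^{-|p|-l}$ to the string $\pair{v,\pair{s,l}}$. Both conditions are enumerable with oracle $\alpha$. The admissible values of $2^{-l}$ sum to at most $2M(s)$, so the total weight is at most 2. The string $x$ receives at least $2^{-k}m^{\alpha,\omega}(u)$. Now~\eqref{lift1} follows from the coding theorem.

To prove~\eqref{lift2}, let $g_{s,l}=[2^l\tau\mathbf 1_{\Omega_s}]_2$ for all $s\in\Xi$ and $l\in\N$. Put
$$
G(\pair{a,y},\gamma)=m(a,y)\,g_{s,l}(\gamma)\qquad\text{if }a=\pair{v,\pair{s,l}},
$$
and let $G$ vanish on all other strings. The sum of $G(\cdot,\gamma)$ over all strings is a lower semicomputable function of $\gamma$ with integral at most 3. Hence its value at $\omega$ is $\lea\tau(\omega)\le2^d$. Item~\ref{normal} with $n=d+O(1)$ gives
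$$
m(x,y)\,g_{z,k}(\omega)\lea d^2\,2^d\,m^\omega(x,y).
$$
As $2^kM(z)\le2$, trimming has no effect for the pair $z,k$. Thus $g_{z,k}(\omega)=2^k\tau(\omega)\ge2^{k+d-2}$, and the factor $2^d$ cancels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{public}]
Put
$$
w(x,y)=m^\alpha(x)m^\beta(y)2^{I(x:y)},\qquad W=\sum_{x,y}w(x,y)=2^{I(\alpha:\beta)}.
$$
Let $r(x)=m^\omega(x)/m(x)$ and $r(x,y)=r(\pair{x,y})$. We claim that for every random $\omega$
\begin{equation}\label{sandwich}
d^{-4}\sum_{x,y}\frac{w(x,y)}{r(x,y)}\ \lea\ 2^{I(\alpha:\beta\mid\omega)}\ \lea\ d^4\sum_{x,y}w(x,y)\,r(x,y).
\end{equation}

\emph{The upper bound in~\eqref{sandwich}.} For each $u$ let $x_u$ be the string given by Lemma~\ref{lift} for $\alpha$ and $u$. Combining~\eqref{lift1} with~\eqref{lift2} for the empty string $y$, we get
$$
\frac{m^{\alpha,\omega}(u)}{m^\omega(x_u)}\lea d^2\,\frac{m^\alpha(x_u)}{m(x_u)}.
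$$
Choose $y_v$ for $\beta$ and $v$ in the same way. By item~\ref{basic} relative to $\omega$ we have $I^\omega(u:v)\le I^\omega(x_u:y_v)+O(1)$. Therefore
\begin{align*}
2^{I(\alpha:\beta\mid\omega)}
&\lea\sum_{u,v}\frac{m^{\alpha,\omega}(u)}{m^\omega(x_u)}\cdot\frac{m^{\beta,\omega}(v)}{m^\omega(y_v)}\cdot m^\omega(x_u,y_v)\\
&\lea d^4\sum_{u,v}\frac{m^\alpha(x_u)\,m^\beta(y_v)}{m(x_u)\,m(y_v)}\,m^\omega(x_u,y_v)
=d^4\sum_{u,v}w(x_u,y_v)\,r(x_u,y_v).
\end{align*}
The maps $u\mapsto x_u$ and $v\mapsto y_v$ are injective, so the last sum is a part of the sum in~\eqref{sandwich}.

\emph{The lower bound in~\eqref{sandwich}.} Fix $u,v$ and apply Lemma~\ref{lift} to $0^\infty$ and $u$. We obtain $k$ and $x=\pair{u,u'}$. Using in turn~\eqref{lift1}, the basic inequality and~\eqref{lift2}, we get
\begin{align*}
m^\omega(u)\,m(u,v)&\lea2^k\,m(x)\,m(u,v)\lea 2^k\,m(u)\,m(x,v)\\
&\lea d^2\,m(u)\,m^\omega(x,v)\lea d^2\,m(u)\,m^\omega(u,v).
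\end{align*}
This means that $r(u)\lea d^2r(u,v)$. By symmetry, $r(v)\lea d^2r(u,v)$. Hence
$$
2^{I^\omega(u:v)}=2^{I(u:v)}\frac{r(u,v)}{r(u)\,r(v)}\gea\frac{2^{I(u:v)}}{d^4\,r(u,v)}.
$$
Multiply this by $m^{\alpha,\omega}(u)m^{\beta,\omega}(v)\gea m^\alpha(u)m^\beta(v)$ and sum over $u,v$. The claim is proved.

\emph{The test.} Let $q$ be any function with $0\le q\le w$ whose sum $|q|$ is positive and finite. Define
$$
\theta_q(\omega)=\frac{\tau(\omega)}{|q|}\sum_{x,y}q(x,y)\,r(x,y).
$$
By item~\ref{average} we have $\int\theta_q\,dP\lea1$, with a constant independent of $q$. If $\theta_q(\omega)$ is finite, then $\omega$ is random and $d^4\lea\tau(\omega)$. In that case~\eqref{sandwich} and the Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
2^{I(\alpha:\beta\mid\omega)}\gea\frac1{\tau(\omega)}\sum_{x,y}\frac{q(x,y)}{r(x,y)}\ge\frac{|q|}{\theta_q(\omega)}.
\end{equation}

If $W<\infty$, let $\theta=\theta_w$. By~\eqref{sandwich} and~\eqref{cs}, we have
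$W/\theta\lea2^{I(\alpha:\beta\mid\omega)}\lea W\theta$ wherever $\theta$ is finite.

Suppose that $W=\infty$. The function $w$ is lower semicomputable with oracle $\pair{\alpha,\beta,0'}$. So for each $n\ge1$ this oracle finds a rational function $q_n$ with finite support such that $0\le q_n\le w$ and $|q_n|=4^n$. Let $\theta=\sum_n2^{-n}\theta_{q_n}$. Wherever $\theta$ is finite, \eqref{cs} gives $2^{I(\alpha:\beta\mid\omega)}\gea2^n/\theta$ for all $n$, and thus $I(\alpha:\beta\mid\omega)=\infty$.

In both cases $t=\log\theta-O(1)$ is the required test. Also, in both cases $\theta$ is integrable and, up to a factor that does not depend on $\omega$, lower semicomputable with oracle $\pair{\alpha,\beta,0'}$. Hence it is finite on all sequences that are random relative to this oracle.
\end{proof}

\begin{remark}\small
For almost all $\omega$ under the uniform measure, the halting problem $\omega'$ relative to $\omega$ is Turing equivalent to $\pair{\omega,0'}$, see~\cite{dh}. So for every $\alpha$ and almost all $\omega$, the quantity $I(\alpha:\omega'\mid\omega)$ is finite if and only if $I(\alpha:0')$ is. Thus independence from the halting problem, which appears in Levin's Independence Postulate~\cite{L13}, is invariant under relativization to a random oracle.
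\end{remark}

\section{Conservation under correlated randomness}\label{sec-corr}

For two random sequences, Levin~\cite[Proposition 8]{L12} showed that their mutual information agrees with the deficiency of their independence. We need to know how such information adds to the information that two arbitrary sequences $\alpha,\beta$ already share. The upper bound in the next theorem is Theorem~\ref{private} after a change of measure. The new part is the lower bound.

\begin{theorem}\label{corr}
Let $Q$ be a computable measure on $\Omega\times\Omega$ with information density $i$. There is a constant $c$ such that for all $\alpha,\beta\in\Omega$ some $Q$-test $t$ satisfies almost surely
$$
I(\alpha:\beta)+i-13\log^+i-t-c\le I(\pair{\alpha,\xi}:\pair{\beta,\eta})\le I(\alpha:\beta)+i+t+c.
$$
\end{theorem}

\begin{proof}
Define $w$ and $W$ as in the previous proof, and let $J=I(\pair{\alpha,\xi}:\pair{\beta,\eta})$. By item~\ref{coding} we always have $2^J\gea W$. So we may assume that $W<\infty$.

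\emph{The upper bound.} Let $C=\Omega_u\times\Omega_v$. For all large $n$, the integral of $1/f(\xi_{1:n},\eta_{1:n})$ over $C$ with respect to $Q$ is at most $(Q_1\times Q_2)(C)$. By Fatou's lemma, $\int_C2^{-i}\,dQ\le(Q_1\times Q_2)(C)$. This inequality extends from cylinders to all Borel sets. Let $\theta_0=2^{J-i}/W$ where $i$ is finite, and $\theta_0=0$ elsewhere. Applying Theorem~\ref{private} to each of the two arguments, we obtain
$$
\int\theta_0\,dQ\le\frac1W\int2^J\,d(Q_1\times Q_2)\lea1.
$$
Where $i$ is finite, $J=I(\alpha:\beta)+i+\log\theta_0$.

\emph{The lower bound.} We will cut $\xi,\eta$ at the first point where both their correlation and their randomness deficiency have become visible. Let $\tau$ and $d$ be as in item~\ref{univ} for the measure $Q$. We may assume that the $n$th approximation $\tau_n$ to $\tau$ depends only on the first $n$ bits of $\xi$ and $\eta$. Fix an algorithm that, whenever $Q(u,v)>0$, finds a rational $\tilde f(u,v)$ within distance 1 of $f(u,v)$.

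Let $1\le e\le k$ be integers. Call a pair $(u,v)$ of strings of the same length $n$ \emph{$(k,e)$-good} if
$$
Q(u,v)>0,\qquad \tilde f(u,v)>2^k,\qquad \tau_n>2^{e-3}\text{ on }\Omega_u\times\Omega_v.
$$
Every such pair has $f(u,v)>2^{k-1}$. Let $S_{k,e}$ consist of the $(k,e)$-good pairs that have no shorter $(k,e)$-good pair of prefixes. These sets are uniformly enumerable: once $Q(u,v)>0$ is confirmed, we can decide goodness for $(u,v)$ and for all its pairs of prefixes. The cylinders of different pairs in $S_{k,e}$ are disjoint, and $\int\tau\,dQ\le1$. Hence the sum of $2^eQ(u,v)$ over $S_{k,e}$ is at most 8. Since $\sum_k\sum_{e\le k}k^{-3}$ converges, the coding theorem gives
\begin{equation}\label{stop}
2^eQ(u,v)\lea k^3\,m(u,v)\qquad\text{for }(u,v)\in S_{k,e}.
\end{equation}

Put $h(v)=W^{-1}\sum_{x,y}w(x,y)\,2^{I(y:v)}$. For each $y$ we have
$\sum_v m(v)2^{I(y:v)}=\sum_vm(y,v)/m(y)\lea1$, and thus $\sum_vm(v)h(v)\lea1$. Define
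$$
\theta_1=\sum_{k\ge1}\ \sum_{e=1}^k\ \sum_{(u,v)\in S_{k,e}}k^{-6}\,2^e\,h(v)\,\mathbf 1_{\Omega_u\times\Omega_v}.
$$
By~\eqref{stop},
$$
\int\theta_1\,dQ\lea\sum_{k\ge1}\sum_{e=1}^kk^{-3}\sum_{u,v}m(u,v)\,h(v)\lea1.
$$

Now fix a random pair $(\xi,\eta)$ at which $i$ exists, and let $d=d(\xi,\eta)$. We claim that
\begin{equation}\label{gain}
2^J\gea\frac{W\,2^k}{k^{13}\,(\theta_1+\tau)}\qquad\text{for all integers $k$ with }1\le k\le i-1.
\end{equation}
If $k<d$, then $2^k\le2\tau$, and~\eqref{gain} follows from $2^J\gea W$.

Let $k\ge d$. All sufficiently long pairs of prefixes of $\xi,\eta$ are $(k,d)$-good. So one pair $(u,v)$ of their prefixes lies in $S_{k,d}$. The function $\sum_nm(\xi_{1:n})/Q_1(\xi_{1:n})$ is lower semicomputable and has $Q$-integral at most 1. Its value at our pair is therefore $\lea2^d$. Apply item~\ref{normal} to its terms, which depend on $\xi$ only, and do the same for $\eta$. As $d\le k$, we get
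$$
\frac{m^\xi(u)}{m(u)}\gea\frac1{k^2\,2^d\,Q_1(u)},\qquad
\frac{m^\eta(v)}{m(v)}\gea\frac1{k^2\,2^d\,Q_2(v)}.
$$
Together with~\eqref{stop} for $e=d$, this yields
\begin{equation}\label{pairterm}
m^\xi(u)\,m^\eta(v)\,2^{I(u:v)}\gea\frac{f(u,v)}{k^7\,2^d}\gea\frac{2^{k-d}}{k^7}.
\end{equation}

For any strings $x,y$, two applications of the basic inequality give
$$
m(x,y)\,m(x,u)\,m(u,v)\lea m(x)\,m(x,y,u)\,m(u,v)\lea m(x)\,m(u)\,m(x,y,u,v).
$$
In logarithmic form this reads
$$
I(\pair{x,u}:\pair{y,v})\ge I(x:y)+I(u:v)-I(y:v)-O(1).
$$
In the sum that defines $2^J$, keep only the terms indexed by $\pair{x,u}$ and $\pair{y,v}$, where $x,y$ range over $\Xi$. By item~\ref{coding}, \eqref{pairterm} and the Cauchy--Schwarz inequality,
$$
2^J\gea\frac{2^{k-d}}{k^7}\sum_{x,y}w(x,y)\,2^{-I(y:v)}\ge\frac{2^{k}}{k^7}\cdot\frac{W}{2^d\,h(v)}.
$$
Since $2^dh(v)\le k^6\theta_1(\xi,\eta)$, we have proved~\eqref{gain}.

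Let $t=\log(\theta_0+\theta_1+\tau)-O(1)$, where the constant is chosen to make $t$ a test. The upper bound holds for this $t$. If $2\le i<\infty$, the lower bound follows from~\eqref{gain} with $k=\lfloor i\rfloor-1$. If $i=\infty$, we let $k\to\infty$ and get $J=\infty$ wherever $t$ is finite. If $i<2$, the inequality $2^J\gea W$ suffices, because $t$ is bounded from below by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Consider the quantities
\begin{align*}
J_0&=I(\alpha:\beta),& J_1&=I(\alpha:\beta\mid\omega),\\
J_2&=I(\pair{\alpha,\xi}:\pair{\beta,\eta}\mid\omega),& J_3&=I(\hat\alpha:\hat\beta\mid\omega).
\end{align*}
Below, $c$ denotes constants that depend only on $T$. Theorem~\ref{public} gives a $P$-test $t_1$ such that almost surely
$$
J_0-t_1-c\le J_1\le J_0+t_1+c.
$$

Next, run the proof of Theorem~\ref{corr} for $Q_\omega$ with oracle $\omega$. The same machine computes all the measures $Q_\omega$, so the constants do not depend on $\omega$. We obtain a function $t_2(\omega,\xi,\eta)$ that is a $Q_\omega$-test for each $\omega$ and satisfies almost surely
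$$
J_1+i-13\log^+i-t_2-c\le J_2\le J_1+i+t_2+c.
$$
(If $J_1=\infty$, we take $t_2=0$.) The formulas that define $t_2$ show that it is Borel in all three arguments.

Finally, $J_3\ge J_2-c$ always. Apply Theorem~\ref{private} relative to $\omega$ to each of the two arguments. It shows that the average of $2^{J_3}$ over $\xi',\eta'$ is $\lea2^{J_2}$. Put $t_3=|J_3-J_2|-c$ if $J_2$ is finite, and $t_3=0$ otherwise. For large enough $c$ and all $\omega,\xi,\eta$, this is a test for the third step, and almost surely
$$
J_2-t_3-c\le J_3\le J_2+t_3+c.
$$

Integrating over the three steps in reverse order, we see that $t=t_1+t_2+t_3$ is a test for the whole experiment. The three pairs of inequalities together give the theorem.
\end{proof}

\section{Limits of conservation}\label{sec-limits}

Let $\chi$ be Chaitin's halting probability, which we identify with its binary expansion. It is a lower semicomputable real, it is random for the uniform measure, and $m(\chi_{1:n})\lea2^{-n}$, see~\cite{dh}.

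\begin{theorem}\label{limits}
(a) In neither inequality of Theorem~\ref{main} can $t$ be replaced by $\lambda t$ with $0<\lambda<1$.

(b) The coefficient $13$ in Theorem~\ref{main} cannot be replaced by any $\lambda<1$.

(c) There is a total computable map $A:\Omega\to\Omega$ that preserves the uniform measure and such that for almost all $\xi$
$$
I(\xi:\chi)<\infty\qquad\text{and}\qquad I(\xi:\chi\mid A(\xi))=\infty.
$$

(d) The oracle $0'$ in Theorem~\ref{public} cannot be omitted. There are $\alpha,\beta,\omega$ such that $\omega$ is random for the uniform measure relative to $\pair{\alpha,\beta}$, $I(\alpha:\beta)<\infty$ and $I(\alpha:\beta\mid\omega)=\infty$.
\end{theorem}

Thus the best coefficient of the logarithm lies between 1 and 13. We have not determined it.

Item (c) justifies two restrictions in Definition~\ref{def-source}. First, the distribution of the public sequence cannot be allowed to depend on $\alpha$: take $\alpha=\xi$ and $\beta=\chi$, and publish $A(\alpha)$. Second, it is not enough that the triple $(\omega,\xi,\eta)$ has a computable distribution. For uniform $\xi$, the triple $(A(\xi),\xi,0^\infty)$ has such a distribution and $i=0$. Yet for $\alpha=0^\infty$ and $\beta=\chi$ the information grows from finite to infinite with probability~1.

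The map $A$ selects bits along an enumeration of an undecidable set. Barmpalias and Zhang~\cite{BZ,BZ2} used such maps to construct one-way functions on $\Omega$. Computable measures with noncomputable conditional measures go back to Ackerman, Freer and Roy~\cite{AFR}; see also~\cite{B}. The idea that the complexity of a string can carry information about the halting problem comes from G\'acs~\cite{G} and Levin~\cite{L13}.

\begin{proof}
We use two more results of~\cite{V}. Let $\tilde x=0^{|x|}1x0^\infty$. Then $I(\tilde x:\tilde y)=I(x:y)+O(1)$, and the proof relativizes~\cite[Theorem 3]{V}. Also, $I(0^\infty:\gamma)=O(1)$ for all $\gamma$~\cite[Theorem 7(a)]{V}. By Theorem~\ref{private}, the latter implies that for each $\gamma$ the value $I(\xi:\gamma)$ is finite for almost all uniformly distributed $\xi$.

\smallskip
(a) Let $P$ be uniform, and let the other steps produce all-zero sequences. Take $x,y$ of length $n$ with $K(x,y)\ge2n$. Then $I(\tilde x:\tilde y)=O(\log n)$ and $I(\tilde x:\tilde x)\ge n-O(\log n)$.

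If $\omega$ begins with $x$, then $I(\tilde x:\tilde x\mid\omega)=K^\omega(x)+O(1)=O(\log n)$. So $n-O(\log n)$ bits are lost with probability at least $2^{-n}$.

If $\omega$ begins with $x\oplus y$, then $x$ and $y$ are computable from each other with oracle $\omega$. Hence $I(\tilde x:\tilde y\mid\omega)=K^\omega(x,y)+O(1)$. By item~\ref{average} we have $\ave\,m^\omega(x,y)\lea2^{-2n}$. Thus $K^\omega(x,y)\ge n-O(1)$ outside a set of measure $2^{-n-1}$. So $n-O(\log n)$ bits are gained with probability at least $2^{-n-1}$.

With the coefficient $\lambda$, in either case the test would exceed $n/\lambda-O(\log n)$ with probability at least $2^{-n-1}$. This is impossible for large $n$.

\smallskip
(b) We may assume that $\lambda\ge0$. We will construct a computable $Q$ such that $i$ is almost surely finite and
\begin{equation}\label{div}
\ave\,2^{\,i-\lambda\log^+i-I(\xi:\eta)}=\infty.
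\end{equation}
This refutes the lower bound with coefficient $\lambda$ for $\alpha=\beta=0^\infty$ and trivial public and private steps.

First, $2^{I(\xi:\eta)}\lea F(\xi,\eta)$ for some lower semicomputable $F$ that is integrable under the uniform measure (compare~\cite[Section 6.2]{L12}). To see this, choose an integer $b$ with $\int m^\xi(x)\,d\xi\le b\,m(x)$ for all $x$. Let $g_{x,k}=[\xi\mapsto2^km^\xi(x)]_b$ and
$$
F(\xi,\eta)=\sum_{x,k,y,l}m(x,k,y,l)\,g_{x,k}(\xi)\,g_{y,l}(\eta).
$$
Trimming does not affect the terms with $k=K(x)$ and $l=K(y)$. By item~\ref{basic} we have $m(x,y)\lea m(x,K(x),y,K(y))$, so these terms alone give the bound. Write $F=\sum_sF_s$, where the $F_s$ are uniformly computable nonnegative rational-valued functions and $F_s$ depends only on the first $s$ bits of $\xi$ and $\eta$.

Let $N_n=\lfloor2^n\chi\rfloor$. It is the limit over $s$ of a computable array $N_{n,s}$ with $N_{n,0}=0$ and $N_{n,s}-N_{n,s-1}\in\{0,1\}$. Let $\bar n$ be a computable prefix code for $n\ge1$ of length $2\lfloor\log n\rfloor+1$. Then $\sum_n2^{-|\bar n|}=1$. Choose $n$ with probability $2^{-|\bar n|}$, and let $\zeta=\bar nz_1z_2\dots$. Here $z_s=0$ if $N_{n,s}>N_{n,s-1}$, and all other $z_s$ are independent uniform bits. Let $\xi$ be uniform and independent of $\zeta$, and let $\eta=\xi\oplus\zeta$. The distribution $Q$ of $(\xi,\eta)$ is computable and has uniform marginals. If $n$ was chosen, then $i=N_n<2^n$.

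Let $a_{n,j}$ be the sum of the uniform integrals of $F_s$ over all $s$ with $N_{n,s}=j$. These numbers are uniformly lower semicomputable and $\sum_ja_{n,j}\lea1$. Hence $a_{n,j}\lea n^2m(n,j)$. For $j\le N_n$, the string $\chi_{1:n}$ can be computed from $n$, $j$ and $N_n-j$. Therefore $m(n,j)\lea(N_n-j+1)^2\,2^{-n}$.

Given $n$, at most $|\bar n|+N_{n,s}$ of the first $s$ bits of $\zeta$ are fixed. So the conditional distribution of $(\xi_{1:s},\eta_{1:s})$ has density at most $2^{|\bar n|+N_{n,s}}$ with respect to the uniform one. It follows that
$$
\ave(F\mid n)\le2^{|\bar n|}\sum_{j\le N_n}2^ja_{n,j}
\lea n^4\,2^{-n}\sum_{j\le N_n}2^j(N_n-j+1)^2\lea n^4\,2^{N_n-n}.
$$
By Jensen's inequality, $\ave(2^{\,i-I(\xi:\eta)}\mid n)\gea2^n/n^4$. Since $\log^+i\le n$, the expectation in~\eqref{div} is $\gea\sum_nn^{-6}\,2^{(1-\lambda)n}=\infty$.

\smallskip
(c) Keep the notation $N_n$. Split the positions of a sequence into consecutive blocks $B_1,B_2,\dots$ with $|B_n|=n^22^n$. Mark the first $n^2N_n$ positions of each $B_n$. The set of marked positions is infinite and enumerable. Let $p_1,p_2,\dots$ be a computable enumeration of it without repetitions, and let
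$$
\omega=A(\xi)=\xi_{p_1}\xi_{p_2}\dots
$$
If $\xi$ is uniformly distributed, then so is $\omega$. We already know that $I(\xi:\chi)$ is finite almost surely.

Let $x_n$ be the restriction of $\xi$ to $B_n$, and let $L_n=n^2(2^n-N_n)$ be the number of its unmarked bits. With oracle $\omega$, the string $x_n$ can be described by $n$, $N_n$ and these bits. Thus $K^\omega(x_n)\le L_n+n+O(\log n)$. On the other hand, given $\omega$, the string $x_n$ is uniformly distributed over $2^{L_n}$ values. Hence $K^\omega(x_n)<L_n-n$ has probability at most $2^{-n}$. Moreover, $\ave\,m^\omega(\chi_{1:n})\lea2^{-n}$ by item~\ref{average}. By the Borel--Cantelli lemma, almost surely for all large $n$
$$
|K^\omega(x_n)-L_n|<n^2/2\qquad\text{and}\qquad K^\omega(\chi_{1:n})\ge n/2.
$$

For these $n$, the integer nearest to $2^n-K^\omega(x_n)/n^2$ is $N_n$. So a fixed algorithm finds $\chi_{1:n}$ from $x_n$ and $K^\omega(x_n)$. By item~\ref{basic} relative to $\omega$, we get $K^\omega(x_n,\chi_{1:n})\le K^\omega(x_n)+O(1)$. Hence $I^\omega(x_n:\chi_{1:n})\ge n/2-O(1)$. Both $m^{\xi,\omega}(x_n)$ and $m^{\chi,\omega}(\chi_{1:n})$ are $\gea n^{-2}$. Thus for all large $n$ the sum defining $I(\xi:\chi\mid\omega)$ has a term $\gea n^{-4}2^{n/2}$, and it diverges.

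\smallskip
(d) We use two known results. Every total extension $\alpha$ of the universal partial computable predicate has $I(\alpha:\chi)=\infty$~\cite{L13}. Every nonempty effectively closed subset of $\Omega$ has an element relative to which $\chi$ is random~\cite{DHMN}. The total extensions form such a subset, so some $\alpha$ has both properties.

Choose $\beta$ uniformly at random and put $\omega=\beta\oplus\chi$. Almost surely $I(\alpha:\beta)<\infty$. The sequence $\omega$ is uniformly distributed too, so by Theorem~\ref{public} almost surely $I(\alpha:\chi\mid\omega)=\infty$. With oracle $\omega$ the sequences $\beta$ and $\chi$ compute each other, and hence $I(\alpha:\beta\mid\omega)=\infty$.

Finally, almost surely $\beta$ is random relative to $\pair{\alpha,\chi}$. By van Lambalgen's theorem relative to $\alpha$ (see~\cite{dh}), $\chi$ is then random relative to $\pair{\alpha,\beta}$. So is $\omega=\beta\oplus\chi$.
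\end{proof}

\end{document}
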